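\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\VV}{\mathsf{V}}
\renewcommand{\AA}{\mathsf{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\osc}{osc}

\title{Total positivity of the small time Kolmogorov approximation for the one-dimensional Zakai equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In one space dimension the Zakai equation is totally positive of every order, so it never increases the number of sign changes of its initial datum. We determine how much of this property is inherited by the Kolmogorov-type approximation of Lanconelli and Scorolli, which is the exact filter for sampled observations. The signal is a uniformly elliptic diffusion with bounded and sufficiently smooth coefficients, and the sensor $h$ is bounded. For a small time step $T$ and a small observation increment, the approximation is totally positive of order $m+3$ if and only if $h$ has $m$ bounded weak derivatives. Thus Lipschitz sensors retain order four, and they lose order five unless $h'$ is Lipschitz. For uniformly bounded sensors and increments of order $\sqrt T$ we also give a necessary condition and a sufficient condition with explicit constants, both optimal as $T\to0$. For monotone sensors and order four these conditions coincide, and the threshold is $T|\sigma h'|_\infty=\sqrt{3/2}$, where $\sigma$ is the diffusion coefficient.
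\end{abstract}

Key words and phrases: nonlinear filtering, Zakai equation, Kolmogorov operator, total positivity, likelihood ratio order.

AMS 2020 classification: 60G35, 60H15, 15B48, 35K65.

\section{Introduction and statement of the main results}

This paper concerns a qualitative property of the one-dimensional Zakai equation \cite{Zakai},
\begin{align}\label{zakai}
u(t,x)=u_0(x)+\int_0^t\mathcal{L}^{\star}u(s,x)\,ds+\int_0^th(x)u(s,x)\,dY_s,\qquad t\in[0,1],\ x\in\R,
\end{align}
and the extent to which it survives when the observation is sampled. The data are as follows:
\begin{itemize}
\item the \emph{signal} solves $dX_t=b(X_t)dt+\sigma(X_t)dB_t$, its transition density is $p_t$, and $\mathcal L^\star$ is the adjoint of its generator;
\item the \emph{observation} is $Y_t=\int_0^th(X_s)ds+W_t$, where the Brownian motion $W$ is independent of $X$. We call $h$ the \emph{sensor}.
\end{itemize}
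Lanconelli and Scorolli \cite{LS} approximate $u(T,x)$ by $e^{y^2/2T}v(T,x,y)$, where $y=Y_T$ and $v$ solves the Kolmogorov-type problem
\begin{align*}
\partial_tv=\mathcal L^\star v-h(x)\partial_yv,\qquad v(0,x,y)=u_0(x)e^{-y^2/2T}.
\end{align*}
For bounded Lipschitz $h$ they prove that the error is $O(T)$. They also note that the approximation is the conditional expectation of $u(T,x)$ given $Y_T$ under the reference measure. Read forward in time, their Feynman--Kac formula identifies it with
\begin{align*}
\mathcal K_T^yu_0(x):=\int_\R u_0(x_0)K_T^y(x_0,x)\,dx_0,
\end{align*}
where, with $A_T:=\int_0^Th(X_s)ds$,
\begin{align}\label{kernel}
K_T^y(x_0,x):=p_T(x_0,x)\,\E\Big[e^{yA_T/T-A_T^2/2T}\,\Big|\,X_0=x_0,\ X_T=x\Big].
\end{align}
We take \eqref{kernel} as the definition for every bounded Borel sensor. By the Markov property, applying $\mathcal K_T^y$ along the successive increments of $Y$ gives the exact unnormalized filter based on $Y_T,Y_{2T},\dots$

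A kernel $K$ on $\R^2$ is \emph{totally positive of order $r$}, or $TP_r$, if
\begin{align*}
\det[K(x_j,x'_l)]_{1\le j,l\le k}\ge0\quad\text{for all }k\le r,\ x_1<\dots<x_k,\ x_1'<\dots<x_k'.
\end{align*}
Let $S(f)$ be the number of sign changes of $f$, zeros and null sets being disregarded. The integral operator $\mathcal K$ of a $TP_r$ kernel is variation diminishing \cite[Chapter 5]{Karlin}:
\begin{align}\label{VD}
S(f)\le r-1\quad\Longrightarrow\quad S(\mathcal Kf)\le S(f).
\end{align}
In filtering one takes $f=u_0'-cu_0$, so that $S(f)$ counts the crossings of the level $c$ by the likelihood ratio of two priors. Order two gives preservation of the likelihood ratio order, on which many structural results for partially observed control are based \cite{Whitt,Lovejoy,Krishnamurthy}.

Karlin and McGregor \cite{KM} proved that $p_t$ is totally positive of every order. This property is stable under composition, multiplication by positive functions of one variable, and limits. It is therefore shared by the splitting-up scheme \cite{BGR} and, in the limit, by \eqref{zakai}. The same stability underlies the discrete time results just quoted, where an observation depends only on the current state. It does not apply to \eqref{kernel}, because the weight $e^{-A_T^2/2T}$ is not a multiplicative functional of the path. The work on discretized filters that we know of, such as \cite{Picard,LMR,HKX,COL}, studies the size of the error. The following question does not seem to have been asked: \emph{up to which order is $K_T^y$ totally positive?}

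The answer is three plus the number of bounded derivatives of the sensor. That a finite order of positivity can force smoothness is known in other settings, notably from Horn's theorem on entrywise maps of positive semidefinite matrices \cite{Horn}. Here the phenomenon is caused by sampling, since the exact equation is totally positive whether or not $h$ is smooth.

We write $|\cdot|_\infty$ for the essential supremum norm and $\osc f:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. The space $W^{m,\infty}$ consists of the functions on $\R$ with bounded weak derivatives of orders $0,\dots,m$.

\begin{assumption}[$A_k$, for an integer $k\ge0$]
The functions $b$ and $\sigma$ are bounded and have bounded derivatives up to order $k+2$. Moreover $\inf\sigma>0$, and $h$ is bounded and Borel.
\end{assumption}

In dimension one, the hypotheses of \cite{LS} on the coefficients amount to $(A_1)$ and $h\in W^{1,\infty}$.

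\begin{theorem}\label{main}\quad
\begin{enumerate}
\item[(i)] Let $m\ge0$, assume $(A_m)$, and let $h\in W^{m,\infty}$. There is $\delta>0$ such that $K_T^y$ is $TP_{m+3}$ whenever $0<T\le\delta$ and $|y|\le\delta$.
\item[(ii)] Let $m\ge1$ and assume $(A_{m-1})$. If $K_T^y$ is $TP_{m+3}$ for a single pair $(T,y)$ with $T|h|_\infty^2<1$, then $h\in W^{m,\infty}$.
\end{enumerate}
\end{theorem}

For example, under $(A_1)$ and for small $T$ and $|y|$, the threshold sensor $\mathbf 1_{\{x>0\}}$ has order exactly three. The limiter $\max\{-1,\min\{x,1\}\}$ has order exactly four.

The second theorem quantifies how small the time step has to be. Put $h_j:=(\sigma\partial_x)^jh$.

\begin{theorem}\label{sharp}
Let $m\ge1$, $R\ge1$ and $0<\varepsilon<1$, and let $b,\sigma$ be as in $(A_m)$. There is $T_0=T_0(m,R,\varepsilon,b,\sigma)>0$ such that the following holds for all $T\le T_0$, all $|y|\le R\sqrt T$ and all Borel sensors with $|h|_\infty\le R$.
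\begin{enumerate}
\item[(i)] If $h\in W^{m,\infty}$ and $4T^{m+1}(\osc h_m)^2\le(1-\varepsilon)(m+2)!$, then $K_T^y$ is $TP_{m+3}$.
\item[(ii)] If $K_T^y$ is $TP_{m+3}$, then $4T^{m+1}|h_m|_\infty^2\le(1+\varepsilon)(m+2)!$.
\end{enumerate}
The constant $(m+2)!$ is optimal in both statements.
\end{theorem}

One always has $|h_m|_\infty\le\osc h_m\le2|h_m|_\infty$. For a bounded monotone sensor $\osc h_1=|h_1|_\infty$. In the regime of Theorem \ref{sharp}, such a sensor therefore loses order four at $T|\sigma h'|_\infty=\sqrt{3/2}+o(1)$.

\begin{corollary}\label{cor}\quad
\begin{enumerate}
\item[(i)] Take the hypotheses and the number $\delta$ of Theorem \ref{main}(i), and let $T\le\delta$ and $T|h|_\infty\le\delta/2$. Outside an event of probability at most $2T^{-1}e^{-\delta^2/8T}$, the following holds for all integrable $u_0$ with $S(u_0)\le m+2$: no step of the iterated approximation on $[0,1]$ increases the number of sign changes.
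\item[(ii)] Let $m\ge1$, assume $(A_{m-1})$, and let $h\notin W^{m,\infty}$. For every $T$ with $T|h|_\infty^2<1$ and every $y$, there is a bounded, compactly supported $u_0$ with $S(u_0)\le m+2$ and $S(\mathcal K_T^yu_0)>S(u_0)$.
\end{enumerate}
\end{corollary}

So, under the hypotheses of \cite{LS} and for small $T$ and $|y|$, a datum with at most three sign changes never gains one. Unless $h'$ is Lipschitz, some datum with four sign changes does.

\begin{remark}
The idea behind the proofs is the following. Rescale time so that $T=1$, and let $N$ be a standard normal variable. Then
\[
e^{yA-A^2/2}=\E\,e^{\mu A},\qquad \mu=y+\ii N
\]
(the Hubbard--Stratonovich identity). Hence \eqref{kernel} is an average of Feynman--Kac kernels whose coupling constant has ``variance'' $\E\mu^2-(\E\mu)^2=-1$. A minor of size $m+3$ at nearby points detects $m+2$ derivatives in each variable. The roughest part of such a derivative is $-2\mu h^{(m)}$ times the kernel itself. If $\mu$ were deterministic, row and column operations would remove this part. After averaging over $\mu$, it turns the last pivot $(m+2)!$ of the heat kernel into $(m+2)!-4(h^{(m)})^2$.
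\end{remark}

\begin{remark}
The boundedness of $h$ matters for the constant. If $X$ is a Brownian motion and $h(x)=Lx$ with $L>0$, then $A_T$ is Gaussian given the endpoints, with mean $LT(x_0+x)/2$ and variance $L^2T^3/12$. Up to positive functions of one variable, $K_T^y$ is then
\[
\exp\Big(\frac{12-2L^2T^2}{T(12+L^2T^2)}\,x_0x\Big).
\]
This kernel is totally positive of every order if $LT\le\sqrt6$, and it is not $TP_2$ otherwise. We do not know whether a nonconstant bounded sensor can have infinite order at a fixed $T$. Nor do we claim that the range of $y$ in Theorem \ref{main}(i) is the largest possible.
\end{remark}

\section{Proof of Theorem \ref{main}}

We first reduce the kernel to a normal form. Set
\begin{align*}
\Lambda(x):=\int_0^x\frac{dz}{\sigma(z)},\qquad \tilde b:=\Big(\frac b\sigma-\frac{\sigma'}2\Big)\circ\Lambda^{-1},\qquad V:=\frac{\tilde b^2+\tilde b'}2 .
\end{align*}
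Under $(A_k)$ we have $V\in W^{k,\infty}$. The process $\Lambda(X)$ has unit diffusion coefficient and drift $\tilde b$. By Girsanov's theorem, its law has density
\[
\exp\Big(\int_{\omega_0}^{\omega_T}\tilde b(z)dz-\int_0^TV(\omega_s)ds\Big)
\]
with respect to Wiener measure. We pass to the variables $\xi=\Lambda(x_0)/\sqrt T$ and $\eta=\Lambda(x)/\sqrt T$, and we put
\begin{align*}
\hh(\xi):=\sqrt T\,h\big(\Lambda^{-1}(\sqrt T\xi)\big),\qquad \VV(\xi):=TV(\sqrt T\xi),\qquad w:=y/\sqrt T .
\end{align*}
By Brownian scaling, $K_T^y$ is the product of a positive function of $\xi$, a positive function of $\eta$, and
\begin{align}\label{G}
\Gamma(\xi,\eta):=e^{\xi\eta}G(\xi,\eta),\qquad G(\xi,\eta):=\E^{\xi\to\eta}\Big[e^{-\int_0^1\VV(\omega_s)ds+w\AA-\AA^2/2}\Big].
\end{align}
Here $\omega$ is a Brownian bridge from $\xi$ to $\eta$ in unit time and $\AA:=\int_0^1\hh(\omega_s)ds$. Hence $K_T^y$ is $TP_r$ if and only if $\Gamma$ is.

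Under $(A_{m-1})$ or $(A_m)$, the conditions $h\in W^{m,\infty}$ and $\hh\in W^{m,\infty}$ are equivalent, and
\begin{align}\label{scaling}
\hh^{(j)}(\xi)=T^{(j+1)/2}h_j\big(\Lambda^{-1}(\sqrt T\xi)\big),\qquad j\le m.
\end{align}
Write $\|f\|_k:=\max_{j\le k}|f^{(j)}|_\infty$ and
\begin{align*}
\lambda_k:=(1+|w|)\|\hh\|_k+\|\VV\|_k .
\end{align*}
Mollifying $\hh$ and $\VV$ increases neither these norms nor the oscillations of the derivatives. The mollified functions converge boundedly and almost everywhere, and the bridge has absolutely continuous marginals at interior times. Therefore $G$, and the function $H$ below, converge pointwise as the mollification is removed.

Next we split the bridge at its midpoint. For a bounded complex function $q$ and a standard Brownian bridge $\beta$ on $[0,1]$, let
\begin{align*}
H_\tau(\xi,z):=\E\exp\Big(\tau\int_0^1q\big((1-s)\xi+sz+\sqrt\tau\beta_s\big)ds\Big),\qquad H:=H_{1/2}.
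\end{align*}
Let $N$ and $Z$ be independent standard normal variables. Outside Lemma \ref{bridge} we always take
\begin{align*}
\mu:=w+\ii N,\qquad q:=\mu\hh-\VV,\qquad\text{so that}\quad\|q\|_k\le(1+|N|)\lambda_k .
\end{align*}
The midpoint of $\omega$ is normal with mean $(\xi+\eta)/2$ and variance $1/4$. Given the midpoint, the two halves are independent bridges. Since $\E e^{\ii N\AA}=e^{-\AA^2/2}$, we obtain
\begin{align*}
G(\xi,\eta)=\E\int_\R\sqrt{2/\pi}\,e^{-2(z-\frac{\xi+\eta}2)^2}H(\xi,z)H(\eta,z)\,dz .
\end{align*}
Fix $(\xi_0,\eta_0)$ and substitute $z=(\xi_0+\eta_0+Z)/2$. This gives
\begin{align}\label{J}
J(s,t):=e^{st}G(\xi_0+s,\eta_0+t)=\E[\Phi(s)\Psi(t)],
\end{align}
where
\begin{align*}
\Phi(s):=e^{sZ-s^2/2}H(\xi_0+s,z),\qquad\Psi(t):=e^{tZ-t^2/2}H(\eta_0+t,z).
\end{align*}
Note that $J(s,t)$ equals $\Gamma(\xi_0+s,\eta_0+t)$ up to positive smooth functions of $s$ and of $t$.

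The following lemma says that $H$ is two derivatives smoother than $q$, uniformly in both endpoints. Its proof rests on the elementary bounds for Stein's equation \cite{Stein}. From now on $\partial$ stands for $\partial_\xi$.

\begin{lemma}\label{bridge}
Let $q$ be smooth and bounded, with bounded derivatives of all orders. Let $k\ge0$ and $\zeta:=\xi-z$. There is $C=C(k)$ such that, at $\tau=1/2$ and for all $\xi,z$,
\begin{align}\label{Hbound}
|\partial^j(H_\tau-1)|+|\partial_\tau\partial^jH_\tau|\le C\|q\|_ke^{C\|q\|_k},\qquad0\le j\le k+2 .
\end{align}
Moreover, set $\rho_k:=\partial_\tau\partial^kH_\tau+\frac k\tau\partial^kH_\tau-\partial^k(qH_\tau)$. Then, at $\tau=1/2$,
\begin{align}\label{top}
\partial^{k+2}H=2\rho_k+4\zeta\,\partial^{k+1}H=2\,\mathcal Q_\zeta[\rho_k(\cdot,z)](\xi),
\end{align}
where
\begin{align*}
\mathcal Q_\zeta[f](\xi):=f(\xi)-4|\zeta|\int_0^\infty e^{-4|\zeta|s-2s^2}f(\xi+s\operatorname{sgn}\zeta)\,ds .
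\end{align*}
\end{lemma}

\begin{proof}
Expanding the exponential gives
\begin{align*}
H_\tau-1=\sum_{l\ge1}\frac{\tau^l}{l!}\int_{[0,1]^l}\int_{\R^l}\prod_{a=1}^lq\big((1-s_a)\xi+s_az+x_a\big)\,g_{\tau,s}(x)\,dx\,ds,
\end{align*}
where $g_{\tau,s}$ is the density of $\sqrt\tau(\beta_{s_1},\dots,\beta_{s_l})$, which exists for almost every $s$. This Gaussian density extends holomorphically to $\operatorname{Re}\tau>0$, and
\[
\int_{\R^l}|g_{\tau,s}|\,dx=(|\tau|/\operatorname{Re}\tau)^{l/2}.
\]
The $j$-th derivative in $\xi$ of the product is at most $l^j\|q\|_j^l$ in modulus. Hence every $\partial^jH_\tau$ is holomorphic in $\tau$ and bounded in $(\xi,z)$. For $|\tau-\frac12|\le\frac14$ and $j\le k$ we get
\begin{align*}
|\partial^j(H_\tau-1)|\le\sum_{l\ge1}\frac{l^k(2\|q\|_k)^l}{l!}\le C\|q\|_ke^{C\|q\|_k}.
\end{align*}
By Cauchy's estimate, $\rho_k$ satisfies a bound of the same form on the disc $|\tau-\frac12|\le\frac18$.

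For real $\tau$, the function $(2\pi\tau)^{-1/2}e^{-\zeta^2/2\tau}H_\tau$ is the Feynman--Kac kernel of $\frac12\partial^2+q$. Therefore
\[
\partial_\tau H_\tau=\tfrac12\partial^2H_\tau-\tfrac\zeta\tau\partial H_\tau+qH_\tau ,
\]
and this identity extends to complex $\tau$. Differentiating it $k$ times, we find that $f:=\partial^{k+1}H_\tau$ solves
\begin{align}\label{stein}
\partial f-\frac{2\zeta}\tau f=2\rho_k .
\end{align}
Since $f$ is bounded, $e^{-\zeta^2/\tau}f$ vanishes as $\zeta\to\pm\infty$. Integrating from the nearer infinity gives, for $\pm\zeta\ge0$,
\begin{align}\label{steinsol}
f(\xi)=\mp2\int_0^\infty e^{-(2|\zeta|s+s^2)/\tau}\rho_k(\xi\pm s,z)\,ds .
\end{align}
On the disc $|\tau-\frac12|\le\frac18$, the number $\operatorname{Re}(1/\tau)$ is bounded below by a positive constant. Thus $|f|\le C|\rho_k|_\infty/(1+|\zeta|)$, and \eqref{stein} gives $|\partial f|\le C|\rho_k|_\infty$. This bounds $\partial^{k+1}H_\tau$ and $\partial^{k+2}H_\tau$ on the disc. A second application of Cauchy's estimate proves \eqref{Hbound}. Formula \eqref{top} follows from \eqref{stein} and \eqref{steinsol} at $\tau=1/2$.
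\end{proof}

We write $O(\lambda)$ for any function of $(N,Z)$ whose modulus is at most
\[
C\lambda\,e^{C(1+\lambda)(1+|N|+|Z|)}.
\]
In this section $C$ depends only on $m$. After enlarging $C$, this class is stable under products, and under multiplication by $e^{|Z|}$ or by a polynomial in $(N,Z)$. Its elements have $L^2$ norm at most $C\lambda e^{C(1+\lambda)^2}$.

Let $n:=m+2$. Let $\He_j(Z):=\partial_s^je^{sZ-s^2/2}|_{s=0}$ be the Hermite polynomials, so that $\E[\He_j(Z)\He_l(Z)]=j!\,\delta_{jl}$.

\medskip
\noindent\emph{Proof of part (i).} We use the following criterion \cite[Chapter 2, Theorem 2.6]{Karlin}: a smooth kernel $\Gamma$ on $\R^2$ is $TP_{n+1}$ if
\[
\det[\partial_\xi^j\partial_\eta^l\Gamma]_{0\le j,l\le k}>0\quad\text{at every point, for }k=0,\dots,n .
\]
Total positivity passes to pointwise limits, so we may assume that $\hh$ and $\VV$ have been mollified. By Lemma \ref{bridge}, $\Gamma$ is then smooth and \eqref{J} may be differentiated under the expectation. By Leibniz's rule, the determinants above at $(\xi_0,\eta_0)$ are positive multiples of the leading principal minors of
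\begin{align}\label{M}
M:=\big[\partial_s^j\partial_t^lJ(0,0)\big]_{0\le j,l\le n}=\big[\E[\Phi^{(j)}(0)\Psi^{(l)}(0)]\big]_{0\le j,l\le n}.
\end{align}
We have
\begin{align}\label{leibniz}
\Phi^{(j)}(0)=\sum_{a=0}^j\binom ja\He_{j-a}(Z)\,\partial^aH(\xi_0,z).
\end{align}
Lemma \ref{bridge} with $k=m$ gives $\Phi^{(j)}(0)=\He_j(Z)+O(\lambda_m)$ for $j\le n$, and likewise for $\Psi$. If $\lambda_m\le1$, the entries of $M$ therefore differ from those of $\operatorname{diag}(0!,\dots,n!)$ by at most $C\lambda_m$, uniformly in $(\xi_0,\eta_0)$. So all leading principal minors are positive once $\lambda_m$ is below a constant depending only on $m$. Finally, for $T\le1$, \eqref{scaling} gives
\begin{align*}
\lambda_m\le(\sqrt T+|y|)\max_{j\le m}|h_j|_\infty+T\|V\|_m .
\end{align*}
This proves (i). \qed

\medskip
For the converse we isolate the roughest term of $\rho_m$. Let $m\ge1$ and let $\hh,\VV$ be smooth with bounded derivatives. Apart from $-q^{(m)}H$, every term of $\rho_m$ is controlled by Lemma \ref{bridge} with $k=m-1$. Hence, at $\tau=1/2$ and uniformly in $(\xi,z)$,
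\begin{align}\label{rho}
\rho_m=-q^{(m)}(\xi)H(\xi,z)+O(\lambda_{m-1}).
\end{align}

\begin{lemma}\label{necessary}
Let $m\ge1$, $\hh,\VV\in W^{m-1,\infty}$ and $|\hh|_\infty<1$. Put $\lambda:=\lambda_{m-1}$ and
\begin{align*}
\kappa:=(1-|\hh|_\infty^2)\exp\big(-|\VV|_\infty-|w||\hh|_\infty-\tfrac12|\hh|_\infty^2\big)>0 .
\end{align*}
If $\Gamma$ is $TP_{m+3}$, then $\hh\in W^{m,\infty}$ and, with $C=C(m)$,
\begin{align}\label{key}
4\kappa|\hh^{(m)}|_\infty^2\le(m+2)!+C\lambda e^{C(1+\lambda)^2}\big(1+|\hh^{(m)}|_\infty\big).
\end{align}
\end{lemma}

\begin{proof}
Take $\eta_0=\xi_0$, so that $\Psi=\Phi$, and let $0<\theta\le1/n$. Let $\chi_\theta$ be the density of the sum of $n$ independent uniform variables on $[0,\theta]$. It is of class $C^1$, it is supported in $[0,n\theta]$, and $\int|\chi_\theta'|\le2/\theta$. For smooth $f$,
\begin{align*}
D_\theta f:=\theta^{-n}\sum_{j=0}^n(-1)^{n-j}\binom njf(j\theta)=\int f^{(n)}(s)\chi_\theta(s)\,ds .
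\end{align*}
The matrix $[J(j\theta,l\theta)]_{0\le j,l\le n}$ is symmetric and has size $m+3$. Its principal minors are nonnegative by hypothesis, so it is positive semidefinite. By \eqref{J},
\begin{align}\label{psd}
\E\big[(D_\theta\Phi+c\,\Phi(0))^2\big]\ge0\qquad\text{for every }c\in\R .
\end{align}
The expression inside the expectation is the square of a complex variable, not its squared modulus.

Define
\begin{align*}
\alpha_\theta:=-\int\hh^{(m-1)}(\xi_0+s)\chi_\theta'(s)\,ds,\qquad\gamma_\theta:=-\int\VV^{(m-1)}(\xi_0+s)\chi_\theta'(s)\,ds,
\end{align*}
and let $P_\theta:=D_\theta(s\mapsto e^{sZ-s^2/2})$. We claim that, uniformly in $\theta$ and $\xi_0$,
\begin{align}\label{difference}
D_\theta\Phi=P_\theta-2(\mu\alpha_\theta-\gamma_\theta)\Phi(0)+O(\lambda).
\end{align}
For fixed $\theta$, every explicit term in \eqref{difference} converges when a mollification is removed. So it suffices to prove the claim for mollified $\hh$ and $\VV$.

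For $s\in[0,1]$ and $\xi=\xi_0+s$ we have $|\xi-z|\le1+|Z|/2$. The first equality in \eqref{top} with $k=m$, together with \eqref{rho} and with \eqref{Hbound} for $k=m-1$, gives
\[
\partial^nH=-2q^{(m)}H+O(\lambda).
\]
Also, $\partial^j(H-1)=O(\lambda)$ for $j\le n-1$. By Leibniz's rule,
\begin{align*}
\Phi^{(n)}(s)=\partial_s^ne^{sZ-s^2/2}-2q^{(m)}(\xi_0+s)\Phi(s)+O(\lambda),\qquad s\in[0,1].
\end{align*}
We integrate this against $\chi_\theta$. In the second term $\Phi(s)$ may be replaced by $\Phi(0)$, because an integration by parts gives
\begin{align*}
\Big|\int q^{(m)}(\xi_0+s)\big(\Phi(s)-\Phi(0)\big)\chi_\theta(s)ds\Big|\le(1+2n)\,|q^{(m-1)}|_\infty\sup_{[0,1]}|\Phi'|=O(\lambda).
\end{align*}
Since $\int q^{(m)}(\xi_0+s)\chi_\theta(s)ds=\mu\alpha_\theta-\gamma_\theta$, the claim follows.

Now choose $c=2(w\alpha_\theta-\gamma_\theta)$ in \eqref{psd}. We obtain
\begin{align}\label{psd2}
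0\le\E\Big[\big(P_\theta-2\ii N\alpha_\theta\Phi(0)+O(\lambda)\big)^2\Big].
\end{align}
For real $a$ we have $\E[(\ii N)^2e^{\ii Na}]=(a^2-1)e^{-a^2/2}$. Joining the two half bridges again, and using $|\AA|\le|\hh|_\infty$, we get
\begin{align*}
\E\big[(\ii N)^2\Phi(0)^2\big]=\E^{\xi_0\to\xi_0}\Big[(\AA^2-1)\,e^{-\int_0^1\VV(\omega_s)ds+w\AA-\AA^2/2}\Big]\le-\kappa .
\end{align*}
Furthermore $\Phi(0)=1+O(\lambda)$, $\E[NP_\theta]=0$ and $|P_\theta|\le Ce^{C|Z|}$. Expanding the square in \eqref{psd2} therefore yields
\begin{align*}
4\kappa\alpha_\theta^2\le\E[P_\theta^2]+C\lambda e^{C(1+\lambda)^2}(1+|\alpha_\theta|).
\end{align*}
Thus $|\alpha_\theta|$ is at most the positive root of the corresponding quadratic equation, and this root does not depend on $\xi_0$. As $\theta\to0$, we have $\E[P_\theta^2]\to\E[\He_n(Z)^2]=n!$. At the same time $\alpha_\theta$, as a function of $\xi_0$, converges in the sense of distributions to $\hh^{(m)}$. Hence this distribution is a bounded function, and it satisfies \eqref{key}.
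\end{proof}

\noindent\emph{Proof of part (ii).} We have $|\hh|_\infty^2=T|h|_\infty^2<1$ and $\VV\in W^{m-1,\infty}$. The kernel $\Gamma$ is $TP_{j+3}$ for every $j\le m$. Starting from $\hh\in W^{0,\infty}$, we apply Lemma \ref{necessary} with $j=1,\dots,m$ in place of $m$. This gives $\hh\in W^{m,\infty}$, and hence $h\in W^{m,\infty}$. \qed

\section{Proof of Theorem \ref{sharp}}

In this section the constants may depend on $m,R,b,\sigma$, but not on $h,T,y$. For $T\le1$ we have
\[
|\hh|_\infty\le R\sqrt T,\qquad |w|\le R,\qquad \|\VV\|_m\le CT .
\]
Recall the Landau--Kolmogorov inequality $|f^{(j)}|_\infty\le C|f|_\infty^{1-j/m}|f^{(m)}|_\infty^{j/m}$ for $0\le j\le m$. It shows that
\begin{align}\label{LK}
|\hh^{(m)}|_\infty\le C\quad\Longrightarrow\quad\lambda:=\lambda_{m-1}+\|\VV\|_m\le C'T^{1/(2m)} .
\end{align}

\medskip
\noindent\emph{Proof of part (ii).} As $T\to0$, the number $\kappa$ of Lemma \ref{necessary} tends to $1$, uniformly in $h$ and $y$. For small $T$, applying that lemma with $j=1,\dots,m$ in place of $m$ gives successively $|\hh^{(j)}|_\infty\le C$. By \eqref{LK}, $\lambda_{m-1}\to0$ uniformly. Inserting this in \eqref{key} gives $4|\hh^{(m)}|_\infty^2\le(1+\varepsilon)(m+2)!$ for $T\le T_0$. By \eqref{scaling}, this is the assertion. \qed

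\medskip
\noindent\emph{Proof of part (i).} As before, we may assume that $\hh$ and $\VV$ have been mollified. It suffices to show that the leading principal minors of the matrix \eqref{M} are positive. The hypothesis reads
\[
4(\osc\hh^{(m)})^2\le(1-\varepsilon)\,n! .
\]
Since $\hh^{(m-1)}$ is bounded, we have $\inf\hh^{(m)}\le0\le\sup\hh^{(m)}$. In particular $|\hh^{(m)}|_\infty\le\osc\hh^{(m)}$, so \eqref{LK} applies.

We need two properties of $\mathcal Q_\zeta$. First, the integral term in its definition is an integral against a positive measure of mass at most one. Hence $|\mathcal Q_\zeta[f]|\le2|f|_\infty$ for every bounded $f$, and
\begin{align}\label{Qosc}
|\mathcal Q_\zeta[\hh^{(m)}](\xi)|\le\osc\hh^{(m)} .
\end{align}
Second,
\begin{align}\label{Qlip}
|\mathcal Q_\zeta[\hh^{(m)}](\xi)-\mathcal Q_{\zeta'}[\hh^{(m)}](\xi)|\le C|\hh^{(m-1)}|_\infty|\zeta-\zeta'| .
\end{align}
To see this, note that for $\zeta>0$
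\begin{align*}
\partial_\zeta\mathcal Q_\zeta[\hh^{(m)}](\xi)=-\int_0^\infty4(1-4\zeta s)e^{-4\zeta s}e^{-2s^2}\,\hh^{(m)}(\xi+s)\,ds .
\end{align*}
The functions $s\mapsto(1-4\zeta s)e^{-4\zeta s}$ and $s\mapsto e^{-2s^2}$ are bounded and of bounded variation on $[0,\infty)$, uniformly in $\zeta$. An integration by parts bounds the integral by $C|\hh^{(m-1)}|_\infty$. The case $\zeta<0$ is symmetric, and $\mathcal Q_\zeta[\hh^{(m)}](\xi)$ is continuous at $\zeta=0$. This proves \eqref{Qlip}.

By \eqref{rho}, and since $H=1+O(\lambda)$ and $|\VV^{(m)}|\le\lambda$, we have $\rho_m=-\mu\hh^{(m)}+O(\lambda)$ uniformly in $(\xi,z)$. Define the deterministic numbers
\begin{align*}
\alpha:=\mathcal Q_{(\xi_0-\eta_0)/2}[\hh^{(m)}](\xi_0),\qquad\alpha':=\mathcal Q_{(\eta_0-\xi_0)/2}[\hh^{(m)}](\eta_0).
\end{align*}
Since $\xi_0-z=(\xi_0-\eta_0-Z)/2$, the second equality in \eqref{top} and the estimate \eqref{Qlip} give
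\[
\partial^nH(\xi_0,z)=-2\mu\alpha+O(\lambda).
\]
The derivatives of $H-1$ of order less than $n$ are $O(\lambda)$. By \eqref{leibniz},
\begin{align*}
\Phi^{(j)}(0)=\He_j(Z)+O(\lambda)\quad(j<n),\qquad\Phi^{(n)}(0)=\He_n(Z)-2\mu\alpha+O(\lambda).
\end{align*}
The same formulas hold for $\Psi$, with $\alpha'$ in place of $\alpha$.

Recall that $\E\mu=w$ and $\E\mu^2=w^2-1$. For small $T$, the entries of $M$ therefore differ by at most $C\lambda$ from those of the matrix $M^0$ whose only possibly nonzero entries are
\begin{gather*}
M^0_{jj}=j!\quad(j<n),\qquad M^0_{n0}=-2w\alpha,\qquad M^0_{0n}=-2w\alpha',\\
M^0_{nn}=n!+4(w^2-1)\alpha\alpha' .
\end{gather*}
These entries are bounded by $C$. The proper leading principal minors of $M^0$ are products of factorials. By \eqref{Qosc},
\begin{align*}
\det M^0=(n!-4\alpha\alpha')\prod_{j<n}j!\ \ge\ \varepsilon\prod_{j\le n}j! .
\end{align*}
By \eqref{LK}, all leading principal minors of $M$ are positive for $T\le T_0$, uniformly in $(\xi_0,\eta_0)$. \qed

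\medskip
\noindent\emph{Optimality of the constant.} Given $\varepsilon'>0$, choose a smooth periodic function $\phi$ with $\max\phi^{(m)}=1$ and $\min\phi^{(m)}\ge-\varepsilon'$. For $a>0$, consider the sensor
\[
h(x)=a\,\nu^{-m}\phi(\nu\Lambda(x)),
\]
where $\nu$ is so large that $|h|_\infty\le R$. Then $a\le|h_m|_\infty\le\osc h_m\le(1+\varepsilon')a$. Since $a$ and $\varepsilon'$ are arbitrary, a larger constant in (i) would contradict (ii), and a smaller constant in (ii) would contradict (i). \qed

\section{Proof of Corollary \ref{cor}}

For part (i), note that $T|h|_\infty\le\delta/2$. An increment of $Y$ over one step can thus exceed $\delta$ in modulus only if the increment of $W$ exceeds $\delta/2$ in modulus. This has probability at most $2e^{-\delta^2/8T}$, and there are at most $1/T$ steps. Outside the union of these events, Theorem \ref{main}(i) and \eqref{VD} apply at every step.

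For part (ii), we work with the kernel
\[
\tilde\Gamma(\xi,\eta):=e^{-(\xi-\eta)^2/2}G(\xi,\eta).
\]
It differs from $K_T^y$ by positive continuous factors and increasing changes of variable, which do not affect sign changes. By \eqref{G}, the function $G$ lies between two positive constants. It is continuous, because \eqref{J} and Lemma \ref{bridge} with $k=0$ give a Lipschitz bound that is uniform under mollification. By Theorem \ref{main}(ii), $\tilde\Gamma$ has a negative minor of some size $r\le m+3$.

Let $\Delta$ be the connected set of increasing $r$-tuples of real numbers. Let $U_\pm$ be the set of those $\boldsymbol\xi\in\Delta$ for which
\[
\pm\det[\tilde\Gamma(\xi_j,\eta_l)]>0\quad\text{for some }\boldsymbol\eta\in\Delta .
\]
Both sets are open, and $U_-$ is not empty. Taking $\boldsymbol\xi=\boldsymbol\eta$ with widely spaced entries shows that $U_+$ is not empty either.

For $j<l$ we have $\tilde\Gamma(\xi_j,\eta)/\tilde\Gamma(\xi_l,\eta)\to0$ as $\eta\to+\infty$. So the functions $\tilde\Gamma(\xi_j,\cdot)$ are linearly independent for every $\boldsymbol\xi\in\Delta$, and hence $U_+\cup U_-=\Delta$. By connectedness, there is $\boldsymbol\xi\in U_+\cap U_-$.

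We now use a theorem of Jones and Karlovitz \cite{JK}. Let $f_1,\dots,f_r$ be linearly independent continuous functions on a compact interval, and suppose that every linear combination of them has at most $r-1$ sign changes. Then the determinants $\det[f_j(\eta_l)]$, over increasing tuples $\boldsymbol\eta$, do not take both signs.

Applying this theorem on a large interval, we find a combination $\sum_jc_j\tilde\Gamma(\xi_j,\cdot)$ with at least $r$ sign changes. Replace each mass $c_j\delta_{\xi_j}$ by a constant density on a short interval around $\xi_j$. By continuity, the image keeps $r$ sign changes if the intervals are short enough, while the datum has at most $r-1\le m+2$. Returning to the original variables gives the required $u_0$. \qed

\end{document}
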